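# A Square-Root Limit on the Planning Horizon of Learned Multi-step Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive control with an exact model approaches optimality as its horizon grows. We ask how long a horizon $H$ is affordable when the predictor is learned from $N$ samples. We answer this for stable linear systems throughout the range $\log N\ll H\ll N/\log N$. The gain obtained from a direct multi-step predictor has an explicit drift of order $H/N$, which is invisible in first-order asymptotics at fixed $H$. With full state observations, its excess LQR cost is asymptotic to $\kappa/N+\beta H^2/N^2$, and $\beta>0$ for almost every system. Lengthening the horizon is therefore free below $\sqrt N$ and costly above it. Imposing causality does not remove this threshold. Single-step models have no such threshold, whether trained with a one-step or a multi-step loss. Below the threshold, the direct predictor and the model trained with a multi-step loss can each beat the other by any factor. Under partial observation, the drift changes the expected cost linearly in $H/N$ and can lower it.

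## Introduction

A predictive controller forecasts $H$ steps, optimizes its inputs against the forecast, and applies the first one. When the forecast comes from a direct multi-step predictor, every added step brings new coefficients to estimate.

It is not evident that these coefficients matter. They describe the distant future, and to first order the applied input is exponentially insensitive to them. On the other hand, there are many of them, and the planner optimizes against their errors. We determine the horizon at which the second effect takes over.

### A. Related Work

*a) Single- and Multi-step Predictors:* Somalwar, Lee, Pappas and Matni [1], extending [2], compare single-step models, direct multi-step models, and an intermediate class of single-step models trained with a multi-step loss. For well-specified systems they rank the prediction errors as single-step $\le$ intermediate $\le$ multi-step. In closed loop they compare the first two at fixed $H$, up to an exponentially small term. They leave the multi-step predictor open, and report an experiment in which it beats the intermediate one.

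*b) Data-Driven Predictive Control:* Planning with a least-squares multi-step predictor is known as subspace predictive control (SPC) [3]. Sader et al. [4] impose causality to reduce its variance, and Chiuso et al. [5] derive regularizers from predictor uncertainty. Moffat et al. [6] analyze biases caused by closed-loop data and by optimistic slack variables. The drift found here requires neither. He et al. [7] study fundamental limits for finite-horizon tasks. Simulations show losses from unstructured predictors [8] and from long data windows [9]. To our knowledge, the cost has not been characterized when the horizon grows with the sample size.

*c) Statistical Background:* The $1/N$ rate for certainty-equivalent LQR is due to Mania et al. [10]. Jiang et al. [11] show that short horizons can act as regularizers in learned MDPs. Our threshold has an analogue in two-step estimation, where $k$ first-stage covariates cause a bias that matters once $k\asymp\sqrt N$ [12]. Our treatment of the intermediate predictor adapts classical output-error asymptotics [13].

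### B. Contributions

- We expand the gain of the multi-step controller, with or without full observations, and compute its drift (Propositions 1 and 2).
- In the well-specified setting, we give the exact leading-order cost of all three classes and establish the $\sqrt N$ threshold (Propositions 3 and 4).
- We settle, for growing horizons, the closed-loop comparison left open in [1]. The single-step predictor is best, and below the threshold the other two are incomparable (Propositions 5 and 6).
- In the misspecified setting, we show that the expected cost is asymptotically affine in $H/N$ (Proposition 7).

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. Constants in $\lesssim$ and $O(\cdot)$, and the rate $\rho\in(0,1)$, may depend on the system but not on $H$ or $N$. Lemma 2 provides an event $\mathcal E$ with $\mathbb P(\mathcal E^c)=O(N^{-4})$. We write $X=O_L(a_N)$ if $\|X1_{\mathcal E}\|_{L^p}=O(a_N)$ for each $p<\infty$, and $X=o_L(a_N)$ if $\|X1_{\mathcal E}\|_{L^2}=o(a_N)$.

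## I. Problem Formulation

We use the model of [1],
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+D_vv_t,$$
where $A$ is Schur stable and $u_t,w_t,v_t$ are independent standard Gaussian sequences. The data $(y_t,u_t)_{t=1}^N$ come from a stationary trajectory, with covariances $\Sigma_x$ and $\Sigma_y\succ0$. Throughout,
$$H/\log N\to\infty,\qquad H\log N/N\to0. \tag{1}$$
The first condition makes terms of size $\rho^H$ negligible. Up to the logarithm, the second only asks for fewer regressors than samples.

### A. Predictors

Let $n=N-H$ and $z_t=(y_t,u_{t:t+H-1})$. The multi-step predictor $\hat G^{MS}$ minimizes
$$\sum_{t=1}^n\|y_{t+1:t+H}-Gz_t\|^2 \tag{2}$$
over all matrices $G$. Its causal version $\hat G^{C}$ minimizes (2) subject to block row $k$ not involving $u_{t+i}$ for $i\ge k$.

For $\theta=[G_y\ G_u]$, let $G(\theta)$ be the $H$-step rollout of $\hat y_{t+1}=G_y\hat y_t+G_uu_t$. The single-step predictor $\hat G^{SS}$ is the rollout of the one-step least-squares fit. The intermediate predictor $\hat G^I$ is any global minimizer of (2) among rollouts.

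Put $e_t=(w_t,v_{t+1})$ and $\xi_t=(u_t,e_t)$. Let $\mathcal O$ stack $CA,\dots,CA^H$, and let $T,\Gamma$ be the lower triangular block Toeplitz matrices with symbols
$$T(\omega)=C(I-e^{i\omega}A)^{-1}B,\qquad \Gamma(\omega)=[\,C(I-e^{i\omega}A)^{-1}B_w\ \ D_v\,].$$
With $\Pi=\Sigma_xC^\top\Sigma_y^{-1}$, the population minimizer of (2) is $G^\circ=[\mathcal O\Pi\ \ T]$. Its residual is
$$\varepsilon_t=\mathcal O(x_t-\Pi y_t)+\Gamma e_{t:t+H-1}. \tag{3}$$
The $k$-th block $\varepsilon_{t,k}$ does not depend on $H$. It is uncorrelated with $y_t$ and with every $u_{t+i}$, $i\ge0$.

### B. Controller

As in [1], the controller minimizes $\|Gz_t\|^2+\|u_{t:t+H-1}\|^2$ over the inputs and applies the first one, $u_t=K(G)y_t$. Let $J(K)$ be the steady-state value of $\mathbb E[\|y_t\|^2+\|u_t\|^2]$ under $u_t=Ky_t$, with $J=\infty$ if the loop is unstable.

Let $P$ be the stabilizing Riccati solution for $(A,B)$ with weights $(C^\top C,I)$, and set
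$$S=I+B^\top PB,\quad K_\star=-S^{-1}B^\top PA,\quad A_c=A+BK_\star,\quad K^\circ=K_\star\Pi .$$
Thus $K^\circ$ applies the LQR gain to a static state estimate, as in Kosut [14]. When $J(K^\circ)<\infty$, we fix a clipping level $\bar J>J(K^\circ)$ and study
$$\mathcal R(\hat G)=\mathbb E\min\{J(K(\hat G)),\bar J\}-J(K^\circ).$$
This hard clip plays the role of the smooth clip in [1].

## II. The Multi-step Gain

Two infinite-horizon plans determine the gain. One starts from the zero state with a prescribed first input, and the other starts from the state $\Pi y$. Their inputs $U_i$ ($i\ge0$) and outputs $Y_k$ ($k\ge1$) are
$$\begin{aligned}
&U_0^u=I,\quad U_i^u=K_\star A_c^{i-1}B\ \ (i\ge1), && Y_k^u=CA_c^{k-1}B,\\
&U_i^y=K_\star A_c^i\Pi, && Y_k^y=CA_c^k\Pi .
\end{aligned}$$
Define stationary processes $\phi=(\phi^u,\phi^y)$ and $\psi=(\psi^u,\psi^y)$ by
$$\phi^u_t=\sum_i (U_i^u)^\top u_{t+i},\qquad \phi^y_t=\Sigma_y^{-1}y_t+\sum_i (U_i^y)^\top u_{t+i},\qquad \psi^{\bullet}_t=\sum_k (Y_k^\bullet)^\top\varepsilon_{t,k}.$$
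Let $p_m,q_m$ be the Fourier coefficients of the even functions
$$p(\omega)=\operatorname{tr}\big[\Gamma^*(I+TT^*)^{-1}\Gamma\big](\omega),\qquad q(\omega)=\operatorname{tr}\big[(I+T^*T)^{-1}\big](\omega).$$
The **drift** is $D=D_1+D_2$, where
$$D_1=-S^{-1}\sum_{m\in\mathbb Z}p_m\,\mathbb E[\phi_0^u\phi_m^{y\top}],\qquad D_2=S^{-1}\sum_{m\in\mathbb Z}q_m\,\mathbb E[\psi_0^u\psi_m^{y\top}]. \tag{4}$$

**Proposition 1.** *Under (1), $K(\hat G^{MS})\to K^\circ$ uniformly on $\mathcal E$, and*
$$K(\hat G^{MS})=K^\circ+L_N+\frac HN D+o_L\Big(\frac HN\Big),$$
*where $L_N=-S^{-1}\frac1n\sum_{t=1}^n(\psi_t^u\phi_t^{y\top}+\phi_t^u\psi_t^{y\top})$ has mean zero and is $O_L(N^{-1/2})$.*

*Proof.* Set
$$\Sigma_z=\operatorname{diag}(\Sigma_y,I),\quad \hat\Sigma=\tfrac1n\sum_t z_tz_t^\top,\quad F=\hat\Sigma-\Sigma_z,\quad \Xi=\tfrac1n\sum_t\varepsilon_tz_t^\top,$$
and $\delta=\sqrt{H\log N/N}$. By Lemma 2, $\|F\|+\|\Xi\|\lesssim\delta$ on $\mathcal E$. The error $\Delta=\hat G^{MS}-G^\circ$ therefore satisfies
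$$\Delta=\Xi\hat\Sigma^{-1}=(\Xi-\Delta F)\Sigma_z^{-1},\qquad\|\Delta\|\lesssim\delta. \tag{5}$$

Let $Z$ stack $[0\ \ I]$ and the blocks $[U_i^u\ \ U_i^y]$ for $i<H$. Let $Y$ stack $[Y_k^u\ \ Y_k^y]$ for $k\le H$. Let $I_+$ be the projection that zeroes the first input, and let $\Delta_u$ be the input columns of $\Delta$. Put
$$T_+=TI_+,\quad M=I+T_+^\top T_+,\quad X_1=\Delta Z,\quad X_2=I_+\Delta_u^\top Y.$$
Lemma 1 gives, uniformly in $H$,
$$K(G^\circ+\Delta)=K^\circ-S^{-1}\Omega_{uy}+O\big(\|\Delta\|(\|X_1\|^2+\|X_2\|^2)+\|Y^\top\Delta Z\|^2+\rho^H\big), \tag{6}$$
where $\Omega_{uy}$ is the upper right block of
$$\Omega=\operatorname{sym}\big(Y^\top\Delta Z-X_1^\top T_+M^{-1}X_2\big)+X_1^\top(I+T_+T_+^\top)^{-1}X_1-X_2^\top M^{-1}X_2, \tag{7}$$
and $\operatorname{sym}X=X+X^\top$. Uniform convergence follows from (5).

For $\alpha\in\{\phi,\psi\}$, let $\eta(\alpha)$ stack the centered sample correlations
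$$n^{-1/2}\sum_{t=1}^n\big(\xi_{t+k}\alpha_t^\top-\mathbb E\,\xi_{t+k}\alpha_t^\top\big),\qquad 0\le k<H. \tag{8}$$
Write $\eta^u,\eta^e$ for its input rows and noise rows. By (15), $\eta(\alpha)=O_L(\sqrt H)$.

Put $\bar Z=\Sigma_z^{-1}Z$. Up to exponentially small tails, $\bar Z^\top z_t=\phi_t$ and $Y^\top\varepsilon_t=\psi_t$. Hence (3) and (15) give, with errors $O_L(N^{-1/2})$,
$$\Xi\bar Z\approx\frac{\Gamma\eta^e(\phi)}{\sqrt n},\qquad \Xi^\top Y\approx\frac1{\sqrt n}\begin{bmatrix}0\\ \eta^u(\psi)\end{bmatrix},\qquad F\bar Z\approx\frac1{\sqrt n}\begin{bmatrix}0\\ \eta^u(\phi)\end{bmatrix}.$$
By (5), the first two right-hand sides also approximate $X_1$ and $\Delta^\top Y$, with errors $O_L(N^{-1/2}+\delta\sqrt{H/N})$. Since $Y^\top\Delta Z=Y^\top\Xi\bar Z-(\Delta^\top Y)^\top F\bar Z$,
$$Y^\top\Delta Z=\frac1n\sum_t\psi_t\phi_t^\top-\frac1n\eta^u(\psi)^\top\eta^u(\phi)+o_L(H/N).$$

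Four quadratic forms in $\eta$ remain. Lemma 3 evaluates each up to $o_L(H/N)$:

- The form $\frac1n\eta^u(\psi)^\top\eta^u(\phi)$ gives $\frac HN d_u\,\mathbb E[\psi_0\phi_0^\top]=0$.
- The form $X_1^\top T_+M^{-1}X_2$ pairs noise rows with input rows. Its symbol has zero trace, so it gives $0$.
- The last two terms of (7) give $\frac HN\sum_m p_m\mathbb E[\phi_0\phi_m^\top]$ and $-\frac HN\sum_m q_m\mathbb E[\psi_0\psi_m^\top]$.

The remainder in (6) is $O_L(\delta H/N+1/N+H^2/N^2)=o_L(H/N)$. The claims about $L_N$ follow from $\mathbb E[\psi_t\phi_t^\top]=0$ and (15). ∎

The two parts of the drift have different causes. Through $D_1$, the planner believes that its present state and inputs disturb distant outputs, and it guards against this. Through $D_2$, it believes that distant inputs can correct present outputs, and it relies on this. Each belief rests on order $H$ spurious coefficients of size $N^{-1/2}$.

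The proof uses the regressor block $y_t$ only as a geometrically decaying filter of $(\xi_s)_{s<t}$ with nonsingular covariance. It therefore also covers SPC with a fixed window $h_t$ of past inputs and outputs, provided $\Sigma_h\succ0$, with $\Pi=\mathbb E[x_th_t^\top]\Sigma_h^{-1}$.

Imposing causality removes only the second part.

**Proposition 2.** *If in addition $H\log^3N/N\to0$, then Proposition 1 holds for $\hat G^C$, with $D$ replaced by $D_1$ and $L_N$ replaced by another mean-zero term of $L^2$ norm $O(N^{-1/2})$.*

*Proof.* Let $\mathcal P$ zero the noncausal blocks, and let $\Delta=\hat G^C-G^\circ$. The normal equations read $\Delta\Sigma_z=\mathcal P(\Xi-\Delta F)$. Triangular truncation increases the operator norm by a factor $O(\log H)$ [15]. Hence $\|\Delta\|\lesssim\delta\log H\to0$ on $\mathcal E$.

Block row $k$ is a regression on $O(k)$ variables, so (15) gives $\Delta_{k\cdot}=O_L(\sqrt{k/N})$. Each block column satisfies $F_{\cdot j}=O_L(\sqrt{H/N})$, and block column $j$ of $\Xi-\mathcal P\Xi$ is $O_L(\sqrt{j/N})$. Sum these bounds against the geometrically decaying blocks of $Y$ and $\bar Z$. This gives
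$$X_2=O_L(N^{-1/2}),\qquad X_1=\Xi\bar Z+O_L\big(N^{-1/2}+\delta\log H\sqrt{H/N}\big),$$
$$Y^\top\Delta Z=Y^\top(\mathcal P\Xi)\bar Z+O_L(\sqrt H/N).$$
In (7), the terms containing $X_2$ are now $o_L(H/N)$. The quadratic term in $X_1$ has the same limit as before, and $Y^\top(\mathcal P\Xi)\bar Z$ supplies the mean-zero term. ∎

## III. Well-Specified Setting

Let $C=I$ and $D_v=0$. Assume that $(A,B)$ is controllable and that $\Sigma_w=B_wB_w^\top\succ0$. Then $K^\circ=K_\star$ is optimal. Let $\Sigma_c\succ0$ be its closed-loop state covariance, and write $\|X\|_c^2=\operatorname{tr}(X^\top SX\Sigma_c)$.

Let $s_t=(x_t,u_t)$, with covariance $\Sigma_s$. Let $\bar s_t=(\bar x_t,u_t)$, where $\bar x_t$ is the part of the state driven by the inputs. Let $\sigma_j^u,\sigma_j^y$ be the state–input pairs at step $j$ of the two plans in Section II. For a parameter perturbation $V\in\mathbb R^{d_x\times(d_x+d_u)}$, define
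$$\ell(V)=\sum_{j\ge0}\big[B^\top(A_c^\top)^jPV\sigma_j^y+(V\sigma_j^u)^\top PA_c^{j+1}\big],$$
$$\mathcal JV=\sum_{j,l\ge0}(A^l)^\top A^jV\,\mathbb E[\bar s_0\bar s_{j-l}^\top].$$
Lemma 4 shows that $\mathcal J$ is invertible. Put
$$\lambda_{t,j}=(A_c^\top)^jPB_ww_t,\qquad \Theta_t=\mathcal J^{-1}\sum_{j,l\ge0}(A^l)^\top A^jB_ww_t\bar s_{t+j-l}^\top .$$
The influence functions of the three methods are
$$\Lambda_t^{SS}=\ell(B_ww_ts_t^\top\Sigma_s^{-1}),\qquad \Lambda_t^I=\ell(\Theta_t),$$
$$\Lambda_t^{MS}=\sum_{j\ge0}\big(B^\top\lambda_{t,j}\phi_{t-j}^{y\top}+\phi^u_{t-j}\lambda_{t,j}^\top A_c\big).$$
The constants $\kappa_\bullet=\mathbb E\|S^{-1}\Lambda_0^\bullet\|_c^2$ do not depend on $H$.

**Proposition 3.** *Under (1),*
$$\mathcal R(\hat G^{SS})=\frac{\kappa_{SS}+o(1)}N,\qquad \mathcal R(\hat G^{I})=\frac{\kappa_{I}+o(1)}N,$$
$$\mathcal R(\hat G^{MS})=\frac{\kappa_{MS}+o(1)}N+\big(\|D\|_c^2+o(1)\big)\frac{H^2}{N^2}.$$
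*Under the condition of Proposition 2, $\mathcal R(\hat G^C)=O(1/N)+(\|D_1\|_c^2+o(1))H^2/N^2$.*

*Proof.* For a stabilizing $K$ with state covariance $\Sigma_K$, completing the square gives
$$J(K)-J(K_\star)=\operatorname{tr}\big[(K-K_\star)^\top S(K-K_\star)\Sigma_K\big].$$
So whenever $K(\hat G)\to K_\star$ uniformly on $\mathcal E$,
$$\mathcal R(\hat G)=(1+o(1))\,\mathbb E\big[\|K(\hat G)-K_\star\|_c^21_{\mathcal E}\big]+O(N^{-4}). \tag{9}$$
Each $\Lambda_t^\bullet$ is linear in $w_t$, with coefficients that depend only on the inputs and on earlier noise. The $\Lambda^\bullet_t$ are therefore centered and uncorrelated across $t$.

*Multi-step predictors.* The Riccati equation $P=I+A_c^\top PA$ gives $P=\sum_{l\ge0}(A_c^\top)^lA^l$. It follows that
$$\psi_t^u=\sum_jB^\top\lambda_{t+j,j},\qquad \psi_t^y=\sum_jA_c^\top\lambda_{t+j,j}.$$
Group the terms of $L_N$ by the time index of $w$. The boundary terms are geometrically summable, so $L_N=-S^{-1}\frac1n\sum_t\Lambda_t^{MS}+O_L(1/N)$. Now insert Proposition 1 into (9). The cross term with the drift is negligible because $\mathbb EL_N=0$. The causal case follows in the same way from Proposition 2.

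*Rollouts.* Near $\theta_\star=[A\ B]$, the blocks of $G(\theta)$ and of its first two derivatives decay geometrically in the lag. Their operator norms are thus bounded uniformly in $H$. The derivative at $\theta_\star$ acts by
$$(G'[V]z)_k=\sum_{j<k}A^{k-1-j}V\sigma_j, \tag{10}$$
where $(\sigma_j)$ is the noiseless state–input trajectory generated by $z$. Substituting into (6) and using the series for $P$ gives
$$K(G(\theta_\star+V))=K_\star-S^{-1}\ell(V)+O(\|V\|^2+\rho^H). \tag{11}$$

For the one-step fit, the normal equations and Lemma 2 show that the parameter error $\hat V$ satisfies $\|\hat V\|\lesssim\delta$ on $\mathcal E$, and that
$$\hat V=\frac1{N-1}\sum_tB_ww_ts_t^\top\Sigma_s^{-1}+o_L(N^{-1/2}).$$
Lemma 4 gives the corresponding statements for the intermediate fit, with summands $\Theta_t$. In both cases $\|\hat V\|^2=o_L(N^{-1/2})$, so (9) and (11) finish the proof. ∎

The drift is almost never zero.

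**Proposition 4.** *In every dimension, $D\ne0$ and $D_1\neq0$ for Lebesgue-almost every $(A,B,\Sigma_w)$ with $A$ stable and $\Sigma_w\succ0$.*

*Proof.* This parameter set is open and connected. On it, $P$ is real analytic by the implicit function theorem. By Parseval's identity, the series (4) are integrals over the circle of jointly analytic functions. Hence $D_1$ and $D_2$ are analytic, and it suffices to find one point at which $D$ and $D_1$ are nonzero.

For later use we allow sensor noise. Take $A=aI$, $B\ne0$, $C=B_w=I$ and $D_v=\sqrt r\,I$. Put $R=(I+BB^\top)^{-1}$ and $\mu=|1-ae^{i\omega}|^2$, so that
$$p=(1+r\mu)\operatorname{tr}(\mu I+BB^\top)^{-1}.$$
Up to $O(a^2)$, we have
$$K^\circ=-aB^\top\Sigma_y^{-1},\qquad A_c\Pi=a\Sigma_y^{-1},\qquad q_0=\operatorname{tr}S^{-1},$$
$$p_0=(1+r)\operatorname{tr}R,\qquad p_1=a\big[(1+r)\operatorname{tr}R^2-r\operatorname{tr}R\big].$$
To this order, the first series in (4) equals $p_0K^\circ+p_1B^\top\Sigma_y^{-1}$, and the second equals $q_0(1+r)B^\top A_c\Pi$. Thus
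$$\begin{aligned}D_1&=a\big[(1+r)\operatorname{tr}(R-R^2)+r\operatorname{tr}R\big]S^{-1}B^\top\Sigma_y^{-1}+O(a^2),\\ D_2&=a(1+r)\operatorname{tr}(S^{-1})\,S^{-1}B^\top\Sigma_y^{-1}+O(a^2).\end{aligned} \tag{12}$$
Both scalar coefficients of $aS^{-1}B^\top\Sigma_y^{-1}$ are positive. Taking $r=0$ and small $a\neq0$ proves the claim. ∎

The excess prediction error of $\hat G^{MS}$ has a leading constant of order $H^2$ [1]. Its control cost, in contrast, is independent of $H$ to leading order while $H\ll\sqrt N$. For $H\sim\tau\sqrt N$, we obtain $N\mathcal R\to\kappa_{MS}+\tau^2\|D\|_c^2$. Beyond that scale, the $1/N$ rate is lost for almost every system.

### A. Comparison of Control Cost

We first compare the single-step predictor with the other two, by a Rao–Blackwell argument.

**Proposition 5.** *We have $\kappa_{SS}>0$. For $\bullet\in\{I,MS\}$,*
$$\kappa_\bullet=\kappa_{SS}+\mathbb E\|S^{-1}(\Lambda_0^\bullet-\Lambda_0^{SS})\|_c^2 .$$

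*Proof.* The identity follows once we show that
$$\mathbb E[\Lambda_0^\bullet\mid w_0,s_0]=\Lambda_0^{SS}. \tag{13}$$
Rolling out the dynamics gives $\mathbb E[s_0\phi_{-j}^\top]=[\sigma_j^u\ \ \sigma_j^y]$. By Gaussian conditioning,
$$\mathbb E[\phi_{-j}^\top\mid w_0,s_0]=s_0^\top\Sigma_s^{-1}[\sigma_j^u\ \ \sigma_j^y],$$
which proves (13) for $MS$.

Similarly, $\mathbb E[\bar s_m^\top\mid w_0,s_0]=s_0^\top\Sigma_s^{-1}\mathbb E[\bar s_0\bar s_m^\top]$. Therefore $\mathbb E[\Theta_0\mid w_0,s_0]=B_ww_0s_0^\top\Sigma_s^{-1}$, which proves (13) for $I$.

This last matrix has nonsingular covariance, so $\kappa_{SS}>0$ unless $\ell\equiv0$. If $A_c\ne0$, then $\ell([-XK_\star\ \ X])=X^\top PA_c$ is nonzero for some $X$. If $A_c=0$, then $\ell([I\ \ 0])=B^\top P\neq0$. ∎

The remaining two predictors have no fixed order below the threshold.

**Proposition 6.** *Over scalar systems with $B_w=1$, the ratio $\kappa_I/\kappa_{MS}$ has supremum $\infty$ and infimum $0$.*

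*Proof.* Write $a,b,k,c$ for $A,B,K_\star,A_c$. Each influence function has the form $\Lambda_0^\bullet=Pw_0\chi^\bullet$, with $\chi^\bullet$ independent of $w_0$. Hence $\kappa_I/\kappa_{MS}=\mathbb E(\chi^I)^2/\mathbb E(\chi^{MS})^2$. From the definitions,
$$\chi^{MS}=\sum_{j\ge0}c^j(b\phi^y_{-j}+c\phi^u_{-j}),\qquad \ell([V_1\ V_2])=P(g_1V_1+g_2V_2),$$
where $g_1=b(1+c^2)/(1-c^2)$ and $g_2=c+kg_1$.

Let $z$ be the lag variable on the unit circle, and put
$$\zeta=\frac{z-a}{1-az},\qquad f=\frac{1-a^2}{|1-az|^2}=\Big|\frac{d\zeta}{dz}\Big|=\frac{|1+a\zeta|^2}{1-a^2}.$$
The filter from $u$ to $\bar x$ is $b(\zeta+a)/(1-a^2)$. The variable $\chi^I$ is a linear function of $\sum_ma^{|m|}\bar s_m$, so its filter is $f\cdot(\alpha+\beta\zeta)$ for some reals $\alpha,\beta$.

By (13), $\mathbb E[\chi^Ix_0]=g_1$ and $\mathbb E[\chi^Iu_0]=g_2$. Changing variables from $z$ to $\zeta$ gives $\alpha=g_2$, $\beta+a\alpha=(1-a^2)g_1/b$, and
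$$\mathbb E(\chi^I)^2=\frac{\alpha^2+(\beta+a\alpha)^2+a^2\beta^2}{1-a^2}. \tag{14}$$

First take $b=1$ and $a\uparrow1$. Then $c\to(3-\sqrt5)/2$, and $g_2$ has the nonzero limit $-1/\sqrt5$, so (14) diverges. Meanwhile $\mathbb E(\chi^{MS})^2$ stays bounded, because $\Sigma_x^{-1}\le1$, $k$ is bounded, and $c$ stays away from $1$.

Next take $b=\sqrt{1-a^2}$ and $a\uparrow1$. Then $P=1/b$, $c=-k=a/(1+b)$, $g_1=1$ and $g_2=0$. So (14) equals $1+a^2$. For $m\ge1$, the coefficient of $u_m$ in $\chi^{MS}$ is $2bkc^m/(1-c^2)=-ac^m$. Hence
$$\mathbb E(\chi^{MS})^2\ge \frac{a^2(1-b)}{2b}\to\infty.\qquad∎$$

In these examples the multi-step loss is penalized by slow open-loop dynamics, and the direct predictor by slow closed-loop dynamics. The first family shows that a reversal like the one observed in [1] can be arbitrarily large. By Propositions 3 and 4, it generically disappears once $H\gg\sqrt N$.

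## IV. Misspecified Setting

We return to general $C$ and $D_v$. The limit $K^\circ$ need not minimize $J$, so the drift now enters the cost at first order.

**Proposition 7.** *If $A+BK^\circ C$ is stable and (1) holds, then*
$$\mathcal R(\hat G^{MS})=\frac HN\big(\langle\nabla J(K^\circ),D\rangle+o(1)\big).$$

*Proof.* The cost is smooth near $K^\circ$. Expand it to first order on $\mathcal E$ and apply Proposition 1. Since $\mathbb EL_N=0$, we have $\mathbb E[L_N1_{\mathcal E}]=O(N^{-2})$. The Taylor remainder has expectation $O(1/N+H^2/N^2)=o(H/N)$, and $\mathcal E^c$ contributes $O(N^{-4})$. ∎

**Example 1.** Take the scalar system with $A=a$ and $B=C=B_w=D_v=1$. Its cost is
$$J(K)=(1+K^2)\Big(1+\frac{1+K^2}{1-(a+K)^2}\Big).$$
Up to $O(a^2)$, we have $K^\circ=-a/3$ and $J'(K^\circ)=-2a/3$, while (12) gives $D=a/3$. The slope in Proposition 7 is therefore $-2a^2/9+O(a^3)$.

For small $a\ne0$, the limiting controller overreacts to sensor noise, and the drift shrinks its gain. To leading order, the expected cost then improves with a longer horizon and worsens with more data.

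## V. Conclusion

With $N$ samples from a well-specified system, a direct multi-step predictor can plan $o(\sqrt N)$ steps ahead at no additional leading-order cost. Beyond $\sqrt N$, its excess cost is generically of order $H^2/N^2$, with or without a causality constraint. Rollouts of single-step models keep the $1/N$ rate throughout (1).

These results are asymptotic and concern a fixed stable system under Gaussian open-loop excitation. They do not cover horizons proportional to $N$, closed-loop training data, or input constraints.

## Appendix I. Proofs of Section II Results

Let $\alpha,\beta$ be scalar two-sided linear filters of $\xi$, whose coefficients have $\ell^1$ norms $|\alpha|$ and $|\beta|$. For any interval $\mathcal I$ and any fixed $p<\infty$,
$$\Big\|\sum_{t\in\mathcal I}(\alpha_t\beta_t-\mathbb E\alpha_t\beta_t)\Big\|_{L^p}\lesssim|\alpha|\,|\beta|\sqrt{|\mathcal I|}. \tag{15}$$
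For $p=2$ this follows from Isserlis' formula. It extends to all $p$ because the $L^p$ norms of Gaussian polynomials of fixed degree are equivalent [16, Theorem 5.10]. We call a filter *regular* if its coefficients decay geometrically. The coordinates of $\phi$ and $\psi$ are regular.

### A. Perturbation of the Planner

**Lemma 1.** *Equations (6) and (7) hold for every $\Delta$ with $\|\Delta\|\le1$.*

*Proof.* Write the first input as $\tilde u+K^\circ y$, and let $s=(\tilde u,y)$. Minimizing the planning cost over the later inputs leaves a quadratic form $s^\top Q(G)s$ with $Q_{uu}\succeq I$. Then
$$K(G)-K^\circ=-Q_{uu}^{-1}Q_{uy}. \tag{16}$$

At $G^\circ$, the infinite-horizon minimizer is the plan of Section II. It satisfies
$$u_i+\sum_{k>i}(CA^{k-1-i}B)^\top y_k=0,\qquad i\ge1.$$
Dropping the terms with $k>H$ leaves a residual of norm $O(\rho^H)\|s\|$. The finite-horizon Hessian is at least $I$. So the finite-horizon plan and its outputs are within $O(\rho^H)\|s\|$ of $Zs$ and $Ys$. In particular,
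$$Q_{uu}(G^\circ)=S+O(\rho^H),\qquad Q_{uy}(G^\circ)=O(\rho^H).$$
At a cost of $O(\rho^H)$ in (6), we may now treat $Z,Y$ as the exact finite-horizon plan.

Under $G^\circ+\Delta$, change the planned inputs by $I_+h$, and put $\tilde T=(T+\Delta_u)I_+$. Add $\|(I-I_+)h\|^2$ to the cost, which does not affect its minimum. By optimality of $Z$ at $G^\circ$, the cost is
$$s^\top\big[Q(G^\circ)+\operatorname{sym}(Y^\top X_1)+X_1^\top X_1\big]s+2h^\top(\tilde T^\top X_1+X_2)s+h^\top(I+\tilde T^\top\tilde T)h.$$
Minimizing over $h$ subtracts from the bracket the matrix
$$(\tilde T^\top X_1+X_2)^\top(I+\tilde T^\top\tilde T)^{-1}(\tilde T^\top X_1+X_2).$$
Replacing $\tilde T$ by $T_+$ here costs $O(\|\Delta\|(\|X_1\|^2+\|X_2\|^2))$. Since $I-T_+M^{-1}T_+^\top=(I+T_+T_+^\top)^{-1}$, the change in $Q$ equals $\Omega$ up to this error.

Finally, linearize (16). The additional error is $O(\|Q(G^\circ+\Delta)-Q(G^\circ)\|^2+\rho^H)$. It is absorbed in (6) because $\|X_1\|+\|X_2\|\lesssim\|\Delta\|$. ∎

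### B. Concentration of the Design

The next argument uses the usual reduction of random Toeplitz norms to trigonometric polynomials [17].

**Lemma 2.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)=O(N^{-4})$ on which $\|F\|+\|\Xi\|\lesssim\delta$. On $\mathcal E$, the same bound holds for the one-step regression.*

*Proof.* The process $\zeta_t=(x_t,y_t,\xi_t)$ is stationary Gaussian with summable covariances. Both $z_t$ and $\varepsilon_t$ are images of the window $\zeta_{t:t+H-1}$ under matrices of bounded norm. It therefore suffices to prove $\|\hat R-\mathbb E\hat R\|\lesssim\delta$, where $\hat R$ is the sample second moment of these $n$ windows.

Pad $\zeta_1,\dots,\zeta_{N-1}$ with zeros and add the $2(H-1)$ incomplete windows. This produces a block Toeplitz matrix
$$\tilde R=\hat R+\tfrac1n(\mathcal H_1\mathcal H_1^\top+\mathcal H_2\mathcal H_2^\top),$$
where each $\mathcal H_i$ is block Hankel in $H-1$ consecutive samples. The norm of a Toeplitz or Hankel matrix is at most the supremum of its generating trigonometric polynomial. By Bernstein's inequality, this is at most twice the maximum over a grid of $O(H)$ points.

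For $\mathcal H_i$, the value at a grid point is centered Gaussian with variance $O(H)$. Hence $\|\mathcal H_i\|^2\lesssim H\log N$ with probability $1-O(N^{-4})$. Also $\|\mathbb E(\tilde R-\hat R)\|\lesssim H/N$, since each window has covariance of bounded norm.

For $\tilde R$, the real and imaginary parts of each entry at a grid point are quadratic forms in the samples. Their matrices have bandwidth $O(H)$ and entries $O(1/N)$. The samples have covariance of bounded norm, so after whitening these matrices $Q$ satisfy $\|Q\|\lesssim H/N$ and $\|Q\|_F\lesssim\sqrt{H/N}$.

The Hanson–Wright inequality [18] bounds the deviation of such a form from its mean by $O(\|Q\|_F\sqrt\tau+\|Q\|\tau)$, with probability at least $1-2e^{-\tau}$. Take $\tau=5\log N$ and apply a union bound. The same argument applies to windows of length one. ∎

### C. Quadratic Forms in Sample Correlations

We use a version of asymptotic equivalence [19]. Say that matrices $W_H$ of bounded norm *have symbol* $W(\omega)=\sum_mW_me^{im\omega}$ if the following holds. For every $\epsilon>0$, some trigonometric polynomial within $\epsilon$ of $W$ in the uniform norm has a block Toeplitz matrix within $\epsilon\sqrt H$ of $W_H$ in Frobenius norm, for all large $H$.

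This property is preserved by sums, transposes and products, since a product of banded Toeplitz matrices is Toeplitz outside $O(1)$ entries. By polynomial approximation, it is also preserved by $X\mapsto(I+X^\top X)^{-1}$. The projection $I_+$ has symbol $I$. Consequently $\Gamma^\top(I+T_+T_+^\top)^{-1}\Gamma$ and $I_+M^{-1}I_+$ have symbols with traces $p$ and $q$.

**Lemma 3.** *Let $\alpha,\beta$ be regular, let $\eta$ be defined by (8), and let the deterministic matrices $W_H$ have symbol $W$. Then, in $L^2$,*
$$\frac1H\,\eta(\alpha)^\top W_H\,\eta(\beta)\to\sum_m\operatorname{tr}(W_m)\,\mathbb E[\alpha_0\beta_m].$$

*Proof.* Isserlis' formula gives
$$\mathbb E[\eta_k(\alpha)\eta_l(\beta)^\top]=\Big(1-\frac{|k-l|}n\Big)\mathbb E[\alpha_0\beta_{k-l}]\,I+O\Big(\sum_{j\in\mathbb Z}\rho^{|j+k|+|l-j|}\Big).$$
The last term is summable over $k,l\ge0$. So the covariance matrices of the vectors $\eta$ have bounded operator norm. For banded Toeplitz $W_H$, the formula also shows that the mean converges to the stated limit.

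For such $W_H$, the variance of the unnormalized form consists of two covariance pairings and a sum of fourth cumulants. The pairings contribute $O(\|W_H\|_F^2)=O(H)$.

Each cumulant is $n^{-2}$ times a sum, over four time indices, of cyclic products of four covariances. Bound one covariance by a constant and sum the other three. This shows that each cumulant is $O(1/n)$, uniformly in the lags. There are $O(H^2)$ of them, so the variance is $O(H+H^2/n)=o(H^2)$.

For general $W_H$, let $R$ be its difference from a banded approximation. A singular value decomposition of $R$, the covariance bound, and the equivalence of $L^2$ and $L^4$ norms give
$$\|\eta(\alpha)^\top R\,\eta(\beta)\|_{L^2}\lesssim\|R\|_{\rm nuclear}\lesssim\sqrt H\,\|R\|_F\le\epsilon H.$$
The claimed limit changes by $O(\epsilon)$. Let $\epsilon\to0$. ∎

## Appendix II. Proofs of Section III Results

**Lemma 4.** *The operator $\mathcal J$ is positive definite. Write $\hat G^I=G(\theta_\star+\hat V)$. Then $\|\hat V\|\lesssim\delta$ on $\mathcal E$, and*
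$$\hat V=\frac1n\sum_{t=1}^n\Theta_t+o_L(N^{-1/2}).$$

*Proof.* Put $g_t(V)=\sum_{j\ge0}A^jV\bar s_{t-1-j}$, so that $\langle V,\mathcal JV'\rangle=\mathbb E[g_t(V)^\top g_t(V')]$. If $g(V)=0$, then $V\bar s_t=g_{t+1}(V)-Ag_t(V)=0$. Controllability makes the covariance of $\bar s_t$ nonsingular, so $V=0$.

*Localization.* With $\Delta=G(\theta)-G^\circ$, the loss (2) divided by $n$ equals
$$\operatorname{tr}(\Delta\hat\Sigma\Delta^\top)-2\operatorname{tr}(\Delta\Xi^\top)+\text{const}.$$
On $\mathcal E$ this is coercive in $\theta$, so a minimizer exists. Comparing it with $\theta_\star$ gives $\|\Delta\|_F\lesssim\|\Xi\|_F\lesssim\sqrt H\,\delta$.

Write the minimizer as $[\hat A\ \hat B]$. For $j\le d_x$, the block $\hat A^j\hat B-A^jB$ occurs at least $H-d_x$ times in $\Delta$, so it is $O(\delta)$. The controllability matrices $\hat{\mathcal C},\mathcal C$ therefore satisfy
$$\hat{\mathcal C}=\mathcal C+O(\delta),\qquad \hat A\hat{\mathcal C}=A\mathcal C+O(\delta).$$
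Since $\mathcal C$ has full row rank, $\|\hat V\|\lesssim\delta$.

*First-order condition.* Near $\theta_\star$, the first two directional derivatives of $G$ have Frobenius norm $O(\sqrt H)$. Expanding the stationarity equation and using Lemma 2 gives, for $\|V\|\le1$,
$$\frac1H\operatorname{tr}\big(G'[V]\Sigma_zG'[\hat V]^\top\big)=\frac1{Hn}\sum_t\varepsilon_t^\top G'[V]z_t+O(\delta\|\hat V\|). \tag{17}$$

Let $\nu_t=x_t-\bar x_t$, so that $\varepsilon_{t,k}=\nu_{t+k}-A^k\nu_t$. The noiseless trajectory generated by $z_t$ has states $\bar x_{t+j}+A^j\nu_t$. By (10), $(G'[V]z_t)_k$ differs from $g_{t+k}(V)$ by a filter of $\xi$ with $\ell^1$ norm $O(\rho^k)$. The left side of (17) is therefore $\langle V,\mathcal J\hat V\rangle+O(\|\hat V\|/H)$.

On the right side, both $\varepsilon_{t,k}^\top(G'[V]z_t)_k$ and $\nu_{t+k}^\top g_{t+k}(V)$ are centered. By (15), replacing the first by the second costs $O_L(1/(H\sqrt N))$ in total. Shifting each time sum back by $k$ costs $O_L(\sqrt H/N)$. Grouping the remaining terms by the time index of $w$ gives
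$$\frac1n\sum_t\nu_t^\top g_t(V)=\Big\langle V,\ \mathcal J\,\frac1n\sum_t\Theta_t\Big\rangle+O_L(1/N).$$
All three errors are $o_L(N^{-1/2})$. Since $\delta+1/H\to0$ and $\frac1n\sum_t\Theta_t=O_L(N^{-1/2})$, solving (17) for $\hat V$ proves the expansion. ∎
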